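# Perspective, Polyhedral and Harmonic-Mean Inequalities Leave a Worst-Case Gap of Exactly $1+\sqrt2$ for Separable Quadratic UFL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Günlük, Lee and Weismantel strengthened the UFL (Uncapacitated Facility Location) problem with separable convex quadratic transportation costs by bounding harmonic means of customer costs, and by adding single-customer inequalities that hold for optimal flows. We determine how far this approach can go for arbitrary (not necessarily metric) positive cost coefficients. Suppose that we use the perspective reformulation, all facets of the UFL polytope, all valid weighted harmonic-mean inequalities with convex right-hand sides, and all convex single-customer optimality inequalities, and that we enumerate on the number of open facilities. Then the supremum of the ratio of the optimal value to the resulting bound is exactly $1+\sqrt2$, even with equal fixed costs. The first two ingredients already give this guarantee, although each alone has an unbounded gap. For these two ingredients, we also find the exact gap for costs $q_{ij}x_{ij}^r$, for every real $r>1$.

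**Keyword(s):** facility location, mixed integer nonlinear programming, perspective reformulation, integrality gap

## Introduction

For facilities $M:=\{1,\dots,m\}$, customers $N:=\{1,\dots,n\}$, and data $c_i\ge0$ and $q_{ij}>0$, the separable quadratic UFL problem is

$$
\mathrm P:\qquad
\begin{array}{lll}
\min & c^Ty+\sum_{j\in N}\phi_j\\
\text{subject to:} & f_j(x_{\cdot j}):=\sum_{i\in M}q_{ij}x_{ij}^2\le\phi_j\ , & \text{for } j\in N,\\
& \mathbf 0\le x_{\cdot j}\le y\ ,\quad \mathbf e^Tx_{\cdot j}=1\ , & \text{for } j\in N,\\
& y\in\{0,1\}^M .
\end{array}
$$

Its continuous relaxation is weak. Günlük, Lee and Weismantel [9] proposed to tighten it with inequalities of the form

$$
1\Big/\sum_{j\in S}1/\phi_j\ \ge\ \alpha(x,y)\ , \tag{1}
$$

where $\emptyset\ne S\subseteq N$ and $\alpha$ is convex. They also gave inequalities that hold when a given customer is served optimally, and they suggested enumerating on $\mathbf e^Ty$. With linear functions $\alpha$ and a small selection of sets $S$, they closed 70 to 90 percent of the gap on their instances, and they expected that more could be gained.

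We ask what remains when these ideas are pushed to their limit. We allow every $S$ and every valid convex $\alpha$ in (1), weights on the customers, and any fixed number of harmonic means in one inequality. We also allow every convex single-customer optimality inequality, the perspective reformulation, every inequality valid for the linear UFL problem, and enumeration on $\mathbf e^Ty$.

We prove that the worst-case gap is then exactly $1+\sqrt2$ (Theorem 3.7). The upper bound needs only the perspective reformulation and the UFL polytope. So, in the worst case, these two families account for all but a constant factor, and the remaining families cannot lower that constant. Our instances are large and non-metric, and optimizing over the UFL polytope is NP-hard. The result thus concerns the strength of formulations, and it does not give a polynomial-time algorithm.

Since [9], the standard strengthening of P has become the perspective reformulation [6, 10], on which the Benders method of [5] is built. Fischetti [4] gave a sharp bound on what one customer's perspective cost loses when the constraints $x_{ij}\le y_i$ are dropped. Related relaxations have been compared by volume [11, 12]. We follow instead the worst-case analysis of families of inequalities, as in [2, 7]. We know of no earlier worst-case bound for the combined relaxations studied here.

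Our rounding uses the classical size-bias identity (see [1]). Tilting a product measure so as to cancel a denominator is the idea behind proportional volume sampling [13], and sampling from a fractional flow is used for effective resistance in [3]. Set-covering customers are a standard device in lower bounds for facility location [8].

Section 1 defines the relaxations. Section 2 proves the upper bound, and Section 3 constructs matching instances. Section 4 treats costs of other degrees.

## 1 The relaxations

We identify a subset of $M$ with its incidence vector. A *flow* is a nonnegative vector in $\mathbb R^M$ whose entries sum to one. For nonempty $A\subseteq M$, the least cost $F_j(A)$ of serving customer $j$ from $A$, and the flow $\xi_{\cdot j}(A)$ attaining it, are given by

$$
F_j(A)=1\Big/\sum_{i\in A}1/q_{ij}\ ,\qquad \xi_{ij}(A)=F_j(A)/q_{ij}\quad\text{for } i\in A \tag{2}
$$

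(see [9, Corollary 2.1]). The optimal value of P is therefore

$$
z^*=\min_{A\ne\emptyset}\Big\{\sum_{i\in A}c_i+\sum_{j\in N}F_j(A)\Big\}\ .
$$

### 1.1 The perspective over the UFL polytope

Let $U$ be the set of $(x,y)$ such that $y\in\{0,1\}^M$ and each $x_{\cdot j}$ is a flow with $x_{\cdot j}\le y$. The *UFL polytope* is $\operatorname{conv}U$. With $0/0:=0$, define

$$
\mathrm P_0:\qquad z_0:=\min\Big\{c^Ty+\sum_{j\in N}\sum_{i\in M}q_{ij}x_{ij}^2/y_i\ :\ (x,y)\in\operatorname{conv}U\Big\}\ .
$$

Neither ingredient of $\mathrm P_0$ has a bounded gap by itself.

- *The polytope without the perspective.* Take one customer, $c_i=1$ and $q_{i1}=m$. The point $x=y=\mathbf e/m$ lies in $\operatorname{conv}U$ and has value $2$, while $z^*\ge2\sqrt m$.
- *The perspective without the polytope.* Take $m$ even, $c_i=1$, and one customer for each set of $m/2$ facilities, with $q_{ij}=1/Q$ on that set and $q_{ij}=Q$ elsewhere. As $Q\to\infty$, the choice $y=2\mathbf e/m$ gives a value tending to $2$, while $z^*\to m/2+1$.

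### 1.2 Harmonic and optimality inequalities

For nonzero $w\in\mathbb R^N_+$ and $\phi>\mathbf 0$, let $h_w(\phi):=1/\sum_jw_j/\phi_j$. Fix integers $t\ge1$ and $1\le\kappa\le m$. The functions $g$ below may take the value $+\infty$.

A *harmonic inequality of order $t$* has the form

$$
g\big(x,y,h_{w^1}(\phi),\dots,h_{w^t}(\phi)\big)\le0\ , \tag{3}
$$

where $g$ is convex in $(x,y)$ and nonincreasing in its last $t$ arguments. It must hold for all feasible solutions of P with $\mathbf e^Ty=\kappa$.

An *optimality inequality* has the form $g(x_{\cdot j},y,\phi_j)\le0$ for a single customer $j$, where $g$ is convex. It must hold at $(\xi_{\cdot j}(A),A,F_j(A))$ whenever $|A|=\kappa$.

Let $z_t$ be the infimum of $c^Ty+\sum_j\phi_j$ over all $\kappa$ and all $(x,y,\phi)$, with $\phi>\mathbf 0$, that satisfy every inequality of these two kinds for that $\kappa$.

The harmonic inequalities include all valid inequalities (1) and a description of $\operatorname{conv}U$. When $w$ is the $j$th unit vector, $h_w(\phi)=\phi_j$. So they also include the perspective inequalities $\sum_iq_{ij}x_{ij}^2/y_i\le\phi_j$. They even describe the convex hull of the projection of the feasible set onto $x$, $y$ and any $t$ of the variables $\phi_j$: take for $g$ the $0/{+\infty}$ indicator of that hull. In particular,

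$$
z_0\le z_1\le z_2\le\cdots\le z^*\ . \tag{4}
$$

The optimality inequalities include the arc-flow lower bounds of [9], the constraints $q_{ij}x_{ij}\le\phi_j$ of the MILP reformulation in [9], and the strengthened VUB inequalities. (The last are stated in [9] for all feasible solutions, but they need optimal flows. With two open facilities and unit coefficients, the flow $(3/4,1/4)$ costs $5/8<3/4$.)

Two further enlargements of these classes would make the bound trivially exact. If arithmetic means were allowed in (3), then $c^Ty+\sum_j\phi_j\ge z^*$ would qualify. Alternatively, suppose that optimality inequalities could involve the flows of all customers. By (2), the equation $\kappa\phi_j=\sum_iq_{ij}x_{ij}$ is already imposed, so the objective is linear in $(x,y)$. The convex hull of the points $(\xi(A),A)$ with $|A|=\kappa$ would then give the exact value for each $\kappa$.

## 2 An upper bound for separable quadratic UFL

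Let $(x,y)\in\operatorname{conv}U$, and discard the facilities with $y_i=0$. Let $(X^1,Y^1),(X^2,Y^2),\dots$ be independent random points of $U$, each with mean $(x,y)$. For $0<\beta\le1$, let $W$ be a further independent random set, containing each facility $i$ independently with probability $\beta y_i$. We will open $W\cup Y^1\cup Y^2$.

For the analysis, fix a customer $j$. Draw a facility $I_l$ according to the flow $X^l_{\cdot j}$, independently for each $l$. Then $I_l\in Y^l$, each $I_l$ has distribution $x_{\cdot j}$, and $W,I_1,I_2,\dots$ are independent. Write $A+i$ for $A\cup\{i\}$, and put

$$
s_i:=\frac{x_{ij}}{\beta y_i}\ ,\qquad \sigma(A):=\sum_{i\in A}s_i\ .
$$

We set $F_j(\emptyset):=\max_iF_j(\{i\})$, so that $F_j$ is finite and nonincreasing on all subsets of $M$.

**Lemma 2.1.** *For every function $G:2^M\to\mathbb R$, we have $\mathbb E\,G(W+I_1)=\mathbb E\,[\sigma(W)G(W)]$.*

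*Proof.* The set $W+i$ is distributed as $W$ conditioned on $i\in W$. Hence $\mathbb E\,G(W+i)=\mathbb E\,[\mathbf 1_{i\in W}G(W)]/(\beta y_i)$. Multiply by $x_{ij}$ and sum over $i$. □

**Lemma 2.2.** $\displaystyle \mathbb E\,F_j(W\cup Y^1\cup Y^2)\le\frac1\beta\sum_{i}q_{ij}x_{ij}^2/y_i$.

*Proof.* Using Lemma 2.1 twice,

$$
\begin{aligned}
\mathbb E\,F_j(W\cup Y^1\cup Y^2)&\le\mathbb E\,F_j(W+I_1+I_2)=\mathbb E\,[\sigma(W)F_j(W+I_2)]\\
&\le\mathbb E\,[\sigma(W+I_2)F_j(W+I_2)]=\mathbb E\,[\sigma(W)^2F_j(W)]\ .
\end{aligned}
$$

If $\sigma(W)>0$, then the numbers $s_i/\sigma(W)$, $i\in W$, form a flow. So in all cases $\sigma(W)^2F_j(W)\le\sum_{i\in W}q_{ij}s_i^2$. The expectation of this sum is $\sum_i\beta y_iq_{ij}s_i^2$, which is the claimed bound. □

**Theorem 2.3.** *Every instance of P satisfies $z^*\le(1+\sqrt2)\,z_0$.*

*Proof.* Let $(x,y)$ be optimal for $\mathrm P_0$. The set $W\cup Y^1\cup Y^2$ is nonempty, and its expected fixed cost is at most $(2+\beta)c^Ty$. Apply Lemma 2.2 to every customer with $\beta=\sqrt2-1$, for which $2+\beta=1/\beta=1+\sqrt2$. □

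## 3 Worst-case instances

We now show that both parts of this rounding, the two samples and the independent set $W$, are unavoidable. Our facilities come in blocks, and the relaxation pays for about $k$ blocks. One kind of customer forces an integer solution to open about $2k$ blocks almost completely. A second kind forces it to open a small part of every other block as well.

### 3.1 Three auxiliary lemmata

Let $B_1,\dots,B_K$ be disjoint *blocks* of $L$ facilities each. Let $1\le D<K$ be an integer, and let $0<\epsilon\le1/2$. Let $\mathcal T$ be the family of sets obtained by omitting $D$ blocks and choosing one facility from each remaining block. For a set $A$ of facilities, put $a_b:=|A\cap B_b|/L$, and call block $b$ *heavy* if $a_b>1-\epsilon$.

**Lemma 3.1.** *If $\sum_ba_b\le\Lambda$ and at most $D$ blocks are heavy, then $A$ is disjoint from at least $\epsilon^{2\Lambda}K^{-D}|\mathcal T|$ members of $\mathcal T$.*

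*Proof.* Fix $D$ blocks that include all heavy ones. A uniformly random $T\in\mathcal T$ omits exactly these blocks with probability at least $K^{-D}$. Given this, $T$ is disjoint from $A$ with probability $\prod(1-a_b)$, the product being over the remaining blocks. By concavity of $\log(1-a)$, we have $1-a\ge\epsilon^{a/(1-\epsilon)}\ge\epsilon^{2a}$ for $0\le a\le1-\epsilon$. □

The next two lemmata adjust a random solution so that it has exactly a prescribed mean.

**Lemma 3.2.** *Let $y\in[0,\eta]^M$, where $\eta\le1/2$ and $\kappa:=\mathbf e^Ty$ is a positive integer. Let $A$ be a random set such that $\Pr[i\in A]\le y_i$ for all $i$, and always $|A|\le(1-2\eta)\kappa$. Then $A$ can be enlarged to a random set $Y$ with $|Y|=\kappa$ and $\mathbb E\,Y=y$.*

*Proof.* Consider the following transportation problem. Facility $i$ has supply $d_i:=y_i-\Pr[i\in A]$. Each possible value $A_0$ of $A$ has demand $\Pr[A=A_0](\kappa-|A_0|)$. There is an arc of capacity $\Pr[A=A_0]$ from $i$ to $A_0$ when $i\notin A_0$. Total supply equals total demand, so by the max-flow min-cut theorem the problem is feasible if

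$$
\sum_{i\in R}d_i\le\mathbb E\,\min\{\kappa-|A|,\ |R\setminus A|\}\qquad\text{for all }R\subseteq M .
$$

If $|R|\ge\kappa$, the right-hand side is the total supply. If $|R|<\kappa$, both terms of the minimum lie in $[0,\kappa]$. The minimum is then at least their product divided by $\kappa$, and so at least $2\eta|R\setminus A|$. Its expectation is at least $2\eta(1-\eta)|R|\ge\eta|R|\ge\sum_{i\in R}d_i$.

Dividing the shipments into $A_0$ by $\Pr[A=A_0]$ gives a vector in $[0,1]^{M\setminus A_0}$ with integer sum $\kappa-|A_0|$. Such a vector is the mean of a random subset of $M\setminus A_0$ of exactly that size. Add this subset when $A=A_0$. □

Note that a facility with $\Pr[i\in A]=y_i$ is never added.

**Lemma 3.3.** *Let $X$ be a random flow with mean $u$, let $v$ be a flow, and put $\delta:=\sum_i\max\{v_i-u_i,0\}$. Let $I$ be a random facility, possibly undefined, that is independent of $X$. Suppose that for some $\rho>0$ with $\delta\le\rho^2$, we have $\Pr[I=i]\ge\rho$ whenever $v_i>u_i$, and $u_l\ge\rho$ whenever $v_l<u_l$. Then we can obtain a random flow with mean $v$ by moving at most $\delta/\rho^2$ units of $X$ to $I$, taking them only from facilities $l$ with $v_l<u_l$.*

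*Proof.* We may assume that $\delta>0$. When $I=i$ and $v_i>u_i$, move to $i$ the fraction

$$
\frac{(v_i-u_i)(u_l-v_l)}{\delta\,\Pr[I=i]\,u_l}\ \le\ \frac{\delta}{\rho^2}\ \le\ 1
$$

of $X_l$, for each $l$ with $v_l<u_l$. The expected amount moved from $l$ to $i$ is $(v_i-u_i)(u_l-v_l)/\delta$. This sums to $v_i-u_i$ over $l$, and to $u_l-v_l$ over $i$. □

### 3.2 The instance

Fix $t\ge1$, $0<\epsilon\le1/10$, and an integer $k\ge16t^2/\epsilon^6$. We take $K$ sufficiently large in terms of these, and then $Q$ sufficiently large in terms of everything else. Constants in $O(1/Q)$ depend only on $t,\epsilon,k,K$. Put

$$
L:=K^{k-1},\qquad D:=2k-4,\qquad \tau:=(\sqrt2-1)^2,\qquad \pi:=\frac{K^{2k-3}}{L\,|\mathcal T|}\ .
$$

The facilities form $K$ *main blocks* $B_1,\dots,B_K$ and $L$ *reserve blocks* $C_1,\dots,C_L$, all of size $L$. The family $\mathcal T$ is built from the main blocks. Every facility has fixed cost $1/(kL)$. There are two kinds of customers.

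- For each main block $B_b$, a *block customer* $b$ has coefficient $\tau kL/K^2$ on $B_b$, and $Q$ elsewhere.
- For each $T\in\mathcal T$ and each reserve block $C$, a *cover customer* $(T,C)$ has coefficient $1/Q$ on $T$, $\pi$ on $C$, and $Q$ elsewhere.

**Lemma 3.4.** $\displaystyle\lim_{Q\to\infty}z^*\ge(1-2\epsilon)\,2\sqrt2$.

*Proof.* There are finitely many sets $A$, so it suffices to bound the limiting cost of each. By (2), block customer $b$ pays $\tau k/(K^2a_b)$ in the limit. Cover customer $(T,C)$ pays $0$ if $A$ meets $T$, and $\pi/|A\cap C|$ otherwise. Here division by zero gives $+\infty$.

We may assume that the limiting cost of $A$ is at most $3$. Then $|A|\le3kL$, so $\sum_ba_b\le3k$. Also $\sum_C1/|A\cap C|\ge L/(3k)$, by the Cauchy–Schwarz inequality. If at most $D$ main blocks were heavy, then by Lemma 3.1 the cover customers would pay at least

$$
\epsilon^{6k}K^{-D}|\mathcal T|\cdot\frac{\pi L}{3k}=\frac{\epsilon^{6k}K}{3k}>3\ .
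$$

So we can set aside $2k-3$ heavy blocks, each with fixed cost at least $(1-\epsilon)/k$. Every other main block, together with its customer, costs

$$
\frac{a_b}{k}+\frac{\tau k}{K^2a_b}\ \ge\ \frac{2\sqrt\tau}{K}\ .
$$

The total is at least $(1-\epsilon)(2-3/k)+(1-2k/K)\,2\sqrt\tau\ge(1-2\epsilon)(2+2\sqrt\tau)$. □

### 3.3 Optimality inequalities

We next construct a fractional point of small value. Put

$$
k':=\lceil(1+4\epsilon)k\rceil,\qquad \kappa:=(k'+2)L,\qquad p:=\frac1{3L}\ .
$$

Let $y_i:=k'/K$ on the main blocks and $y_i:=2/L=6p$ on the reserve blocks, so that $\mathbf e^Ty=\kappa$. We will use Lemma 3.2 with $\eta=k'/K$. Since $K$ is large, its size condition holds whenever $|A|\le(1+2\epsilon)kL$.

Define limiting flows $\bar x_{\cdot j}$ and costs $\bar\phi_j$ as follows.

- For block customer $b$, the flow is uniform on $B_b$, and $\bar\phi_b:=(1+3\epsilon)\tau/K$.
- For a cover customer $j=(T,C)$, the flow is $(1-p)/|T|$ at each facility of $T$ and $p/L$ at each facility of $C$, and $\bar\phi_j:=3\pi p^2$.

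**Lemma 3.5.** *There are flows $x_{\cdot j}=\bar x_{\cdot j}+O(1/Q)$ and positive numbers $\phi_j=\bar\phi_j+O(1/Q)$ such that $(x,y,\phi)$ satisfies every optimality inequality for $\kappa$.*

*Proof.* For each $j$ we give a random set $Y_j$ with $|Y_j|=\kappa$ and $\mathbb E\,Y_j=y$, and we define

$$
x_{\cdot j}:=\mathbb E\,\xi_{\cdot j}(Y_j)\ ,\qquad\phi_j:=\mathbb E\,F_j(Y_j)\ .
$$

The optimality inequalities then hold by Jensen's inequality.

For block customer $b$, choose a random size $R\in\{1,\dots,L\}$ with

$$
\mathbb E\,R=\frac{k'L}{K}\ ,\qquad\mathbb E\,\frac1R=\frac{(1+3\epsilon)K}{kL}\ .
$$

To see that this is possible, consider two distributions with the required mean. The constant one gives a smaller value of $\mathbb E\,[1/R]$ than required. The one supported on $\{1,L\}$ gives at least $1/2$, which is larger than required. So a mixture of the two works.

Take a uniformly random $R$-subset of $B_b$, and enlarge it by Lemma 3.2. Nothing is added within $B_b$. By (2), up to $O(1/Q)$, the optimal flow is uniform on the chosen subset and costs $\tau kL/(K^2R)$. The expectations are $\bar x_{\cdot b}$ and $\bar\phi_b$.

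For a cover customer $j=(T,C)$, choose a random size in $\{1,\dots,|T|\}$ with mean $|T|k'/((1-p)K)$. Let $T'$ be a uniformly random subset of $T$ of that size. Take the set $C$ with probability $p$, the set $C\cup T'$ with probability $5p$, and the set $T'$ otherwise. Enlarge it by Lemma 3.2. Nothing is added within $T\cup C$.

Up to $O(1/Q)$, the optimal flow in the first case is uniform on $C$ and costs $\pi/L$. In the other cases it is uniform on $T'$ and costs nothing. The expectations are $\bar x_{\cdot j}$ and $p\pi/L=\bar\phi_j$. □

As $Q\to\infty$, the objective value of this point tends to

$$
\frac{k'+2}{k}+(1+3\epsilon)\tau+\frac1{3K}\ \le\ (1+5\epsilon)(1+\tau)\ . \tag{5}
$$

### 3.4 Harmonic inequalities

To verify (3), we write the same point $(x,y)$ as an average of integer solutions in a way that depends on the weights. The few block customers of large weight are served well in every one of these solutions. The others need only be served well in aggregate.

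**Lemma 3.6.** *For large $Q$, the point $(x,y,\phi)$ of Lemma 3.5 satisfies every harmonic inequality of order $t$ for $\kappa$.*

*Proof.* Fix $w^1,\dots,w^t$. We construct a random $(X,Y)\in U$, with mean $(x,y)$ and $|Y|=\kappa$, such that in every outcome

$$
\sum_j\frac{w^s_j}{f_j(X_{\cdot j})}\ \ge\ \sum_j\frac{w_j^s}{\phi_j}\ ,\qquad\text{for }s=1,\dots,t. \tag{6}
$$

This suffices. Indeed, (3) holds at $(X,Y)$ with customer costs $f_j(X_{\cdot j})$. By (6) and the monotonicity of $g$, it holds at $(X,Y,\phi)$. By convexity in $(x,y)$, it holds at $(x,y,\phi)$.

*Choosing blocks.* Let $u_s$ and $v_s$ be the total $w^s$-weights of the block customers and of the cover customers, respectively. Let

$$
J:=\{b\ :\ w^s_b>\sqrt k\,u_s/K\text{ for some }s\}\ .
$$

Then $|J|\le tK/\sqrt k\le\epsilon K$. Let $H$ be a uniformly random $k$-subset of $\{1,\dots,K\}\setminus J$. Say that $H$ *covers* $(T,C)$ if $T$ meets $B_b$ for some $b\in H$. Call $H$ *good* if, for every $s$,

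(a) $\frac Kk\sum_{b\in H}w^s_b+\sum_{b\in J}w^s_b\ge(1-\epsilon)u_s$, and

(b) the customers covered by $H$ have total $w^s$-weight at least $v_s/2$.

The left-hand side of (a) has mean at least $u_s$. The events $b\in H$ are negatively correlated, and each has probability at most $2k/K$. So the variance is at most

$$
\frac{K^2}{k^2}\cdot\frac{2k}K\sum_{b\notin J}(w_b^s)^2\ \le\ \frac{2u_s^2}{\sqrt k}\ .
$$

By Chebyshev's inequality, (a) fails for a given $s$ with probability at most $2/(\epsilon^2\sqrt k)\le\epsilon/(2t)$.

A given cover customer is uncovered with probability at most $(D/(K-|J|))^k\le p_0:=(4k/K)^k$. By Markov's inequality, (b) fails for a given $s$ with probability at most $2p_0$. Since $K$ is large, we have $2p_0\le\min\{p,\epsilon/(2t)\}$.

Hence $H$ is good with probability at least $1-\epsilon$. From now on we condition on this event. Then $\Pr[b\in H]\le k/((1-\epsilon)^2K)\le(1+3\epsilon)k/K$, and each cover customer $j$ is uncovered with some probability $\mu_j\le2p_0\le p$.

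*Opening facilities.* Let $A$ be the union of the following, chosen independently:

1. the blocks $B_b$ for $b\in H$;
2. a uniformly random subset of $B_b$ of size $kL/K$, for each $b\in J$;
3. one uniformly random *representative* from each main block and each reserve block;
4. four blocks $B_{b_1},\dots,B_{b_4}$, with the $b_l$ independent and uniform in $\{1,\dots,K\}$;
5. one uniformly random facility $I\in M$.

A main facility lies in $A$ with probability at most $((1+3\epsilon)k+6)/K\le k'/K$. A reserve facility does so with probability at most $1/L+1/m\le2/L$. Also $|A|\le((1+\epsilon)k+7)L\le(1+2\epsilon)kL$. So Lemma 3.2 gives $Y\supseteq A$ with $|Y|=\kappa$ and mean $y$. All of the flows below are supported on $A$.

*Serving block customers.* Customer $b$ splits its demand evenly over $B_b$ if $b\in H$, and evenly over the subset in item 2 if $b\in J$. Otherwise it uses the representative of $B_b$. Its mean flow is $\bar x_{\cdot b}$. Its cost is $\tau k/K^2$ if $b\in H$, and $\tau/K$ if $b\in J$.

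*Serving cover customers.* Let $j=(T,C)$. If $j$ is uncovered, it takes its whole demand from the representative of $C$. If it is covered, it takes $(p-\mu_j)/(1-\mu_j)\in[0,p]$ from that representative, and the rest from a single facility of $T$. This facility is the one in the first of $B_{b_1},B_{b_2},B_{b_3}$ that meets $T$. If none of them meets $T$, we use instead the first block $B_b$, $b\in H$, that does.

The mean flow equals $\bar x_{\cdot j}$ outside $T$. At each $i\in T$ it is at least $(1-(D/K)^3)\bar x_{ij}$, and $\bar x_{ij}=(1-p)/(K-D)\ge1/K$. Apply Lemma 3.3 with target $\bar x_{\cdot j}$, with $\rho=1/K$ and $\delta\le(D/K)^3\le\rho^2$, and with the element of $T\cap B_{b_4}$ (if any) as the random facility. This changes the flow only on $T$, and it makes the mean exactly $\bar x_{\cdot j}$. Whenever $j$ is covered, its cost is at most $\pi p^2+1/Q$.

*Passing from $\bar x$ to $x$.* For every customer, apply Lemma 3.3 with target $x_{\cdot j}$ and the facility $I$ of item 5. Take for $\rho$ the smaller of $1/m$ and the least positive entry of $\bar x$. Since $\delta=O(1/Q)$, each flow changes by $O(1/Q)$. Arcs with coefficient $Q$ were unused before, so they now cost $Q\cdot O(1/Q^2)$. Thus every cost changes by $O(1/Q)$. The resulting $(X,Y)$ lies in $U$ and has mean $(x,y)$.

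By (a) and (b), in every outcome

$$
\sum_j\frac{w^s_j}{f_j(X_{\cdot j})}\ \ge\ \big(1-O(1/Q)\big)\left(\frac{(1-\epsilon)K}{\tau}\,u_s+\frac{v_s}{2\pi p^2}\right),
$$

whereas

$$
\sum_j\frac{w^s_j}{\phi_j}\ \le\ \big(1+O(1/Q)\big)\left(\frac{K}{(1+3\epsilon)\tau}\,u_s+\frac{v_s}{3\pi p^2}\right).
$$

Since $(1-\epsilon)(1+3\epsilon)>1$, inequality (6) holds once $Q$ exceeds a threshold that does not depend on the weights. □

We can now prove our main result.

**Theorem 3.7.** *For every fixed integer $t\ge0$, the supremum of $z^*/z_t$ over all instances of P is $1+\sqrt2$. The same is true over the instances in which all fixed costs are equal.*

*Proof.* The upper bound follows from Theorem 2.3 and (4). For the lower bound, we may assume by (4) that $t\ge1$. Lemmata 3.4–3.6 and (5) give

$$
\liminf_{Q\to\infty}\frac{z^*}{z_t}\ \ge\ \frac{1-2\epsilon}{1+5\epsilon}\cdot\frac{2\sqrt2}{4-2\sqrt2}\ =\ \frac{1-2\epsilon}{1+5\epsilon}\,(1+\sqrt2)\ .
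$$

The instances have equal fixed costs, and $\epsilon$ can be arbitrarily small. □

## 4 UFL with convex costs of other degrees

Power costs and sums of powers are also considered in [9]. We determine the gap of $\mathrm P_0$ for such costs. In this section our lower bound concerns $\mathrm P_0$ only.

Fix a real $r>1$. Say that a convex function $\zeta:[0,1]\to\mathbb R_+$ with $\zeta(0)=0$ has *degree at most $r$* if $\zeta(\lambda u)\le\lambda^r\zeta(u)$ whenever $\lambda\ge1$ and $0\le\lambda u\le1$. Nonnegative combinations of powers with exponents in $[1,r]$ are examples.

Let $f_j(x_{\cdot j}):=\sum_i\zeta_{ij}(x_{ij})$. Define $F_j$ and $z^*$ accordingly, and let $z_0$ be the minimum of $c^Ty+\sum_{i,j}y_i\zeta_{ij}(x_{ij}/y_i)$ over $\operatorname{conv}U$. Let $\beta\in(0,1)$ be the unique solution of $\lceil r\rceil+\beta=\beta^{1-r}$, and put

$$
\gamma_r:=\lceil r\rceil+\beta\ .
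$$

Thus $\gamma_2=1+\sqrt2$ and $\gamma_3=3.532\ldots$.

We use $W$, $Y^l$, $I_l$, $s_i$ and $\sigma$ as in Section 2. For $a\ge1$, let $\omega_a(s):=s^a$ for $0\le s\le1$, and $\omega_a(s):=1+a(s-1)$ for $s\ge1$.

**Lemma 4.1.** *Let $a\ge1$ and $d:=\lceil a\rceil$. For every nonincreasing $F:2^M\to\mathbb R_+$,*

$$
\mathbb E\,F(W+I_1+\dots+I_d)\ \le\ \mathbb E\,[\omega_a(\sigma(W))F(W)]\ .
$$

*Proof.* We use induction on $d$. The case $d=1$ is Lemma 2.1. For $d\ge2$, put $\theta:=a-d+1\in(0,1]$, and define

$$
\psi(s):=s^{d-2}\cdot\frac{s-s^{1+\theta}}{1-s}\quad\text{for }0\le s<1\ ,\qquad\psi(s):=\theta\quad\text{for }s\ge1\ .
$$

The fraction is the slope of the chord of the convex function $v\mapsto v^{1+\theta}-v$ over $[s,1]$, so it increases from $0$ to $\theta$. Hence $\psi$ is nondecreasing. Since $\theta\le1$, we have $0\le\psi\le\omega_{d-1}$. Also $\omega_a(s)=\omega_{d-1}(s)+(s-1)\psi(s)$.

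Let $F^+(A):=\mathbb E\,F(A+I_d)$. This function is nonincreasing, and $0\le F^+\le F$. Write $\sigma$ for $\sigma(W)$. By the induction hypothesis for $F^+$,

$$
\begin{aligned}
\mathbb E\,F(W+I_1+\dots+I_d)&\le\mathbb E\,[\omega_{d-1}(\sigma)F^+(W)]\\
&\le\mathbb E\,[(\omega_{d-1}(\sigma)-\psi(\sigma))F(W)]+\mathbb E\,[\psi(\sigma)F(W+I_d)]\ .
\end{aligned}
$$

The last term is at most $\mathbb E\,[\psi(\sigma(W+I_d))F(W+I_d)]$, which equals $\mathbb E\,[\sigma\psi(\sigma)F(W)]$ by Lemma 2.1. Adding the two terms gives the claim. □

**Theorem 4.2.** *If every $\zeta_{ij}$ has degree at most $r$, then $z^*\le\gamma_rz_0$. No smaller constant is valid, even when $\zeta_{ij}(u)=q_{ij}u^r$ with all $q_{ij}>0$.*

*Proof.* Let $d:=\lceil r\rceil$, and let $(x,y)$ attain $z_0$. Open $W\cup Y^1\cup\dots\cup Y^d$. The expected fixed cost is at most $\gamma_rc^Ty$.

Fix $j$, and put $u_i:=x_{ij}/y_i$. If $\sigma:=\sigma(W)>0$, then the numbers $u_i/(\beta\sigma)$, $i\in W$, form a flow. Using convexity when $\beta\sigma\ge1$ and the degree bound otherwise, we get

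$$
\min\{\beta\sigma,(\beta\sigma)^r\}\,F_j(W)\ \le\ \sum_{i\in W}\zeta_{ij}(u_i)\ .
$$

This also holds when $\sigma=0$. Now $\omega_r(\sigma)\le\sigma^r$ and $\omega_r(\sigma)\le r\sigma\le\beta^{1-r}\sigma$, so the minimum is at least $\beta^r\omega_r(\sigma)$. By Lemma 4.1, the expected cost of customer $j$ is at most

$$
\beta^{-r}\sum_i\beta y_i\zeta_{ij}(u_i)=\gamma_r\sum_iy_i\zeta_{ij}(x_{ij}/y_i)\ .
$$

This proves the upper bound.

For the lower bound, fix $0<\epsilon\le1/2$, and put $D:=d-1<r$ and $\tau:=\beta^r/(r-1)$. Take $K$ blocks of $L:=K^2$ facilities, each facility having fixed cost $1/L$, and one extra facility with fixed cost $0$. Define $\mathcal T$ as in Section 3.1.

- Block customer $b$ has coefficient $\tau K^{r-2}$ on $B_b$, and $Q$ elsewhere.
- For each $T\in\mathcal T$, a cover customer has coefficient $1/Q$ on $T$, $K^{(r+D)/2}/|\mathcal T|$ at the extra facility, and $Q$ elsewhere.

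Open the extra facility, one uniformly random block, and one uniformly random representative of each block. Each block customer uses its representative. Each cover customer uses the facility of $T$ in the chosen block, or the extra facility if there is none. The mean of this solution lies in $\operatorname{conv}U$, and it has $y_i\ge1/K$ for all $i$. Its fixed cost is at most $1+1/K$. Each block customer has perspective cost at most $\tau/K$, and each cover customer takes $D/K$ from the extra facility. Therefore

$$
\limsup_{Q\to\infty}z_0\ \le\ 1+1/K+\tau+D^rK^{(D-r)/2}\ ,
$$

and the right-hand side tends to $1+\tau$ as $K\to\infty$.

For these costs, $F_j(A)=\big(\sum_{i\in A}q_{ij}^{-1/(r-1)}\big)^{1-r}$ (see [9, Section 1.3]). Consider a set $A$ whose limiting cost, as $Q\to\infty$, is at most $\Lambda:=\gamma_r(1+\tau)$. If at most $D$ blocks were heavy, then by Lemma 3.1 the cover customers would pay at least $\epsilon^{2\Lambda}K^{(r-D)/2}$, which exceeds $\Lambda$ for large $K$. So we can set aside $d$ heavy blocks.

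Every other block, together with its customer, costs $(v+\tau v^{1-r})/K$ in the limit, where $v:=Ka_b$. This is least at $v=\beta$, where it equals $(\beta+\tau\gamma_r)/K$. Hence

$$
\lim_{Q\to\infty}z^*\ \ge\ (1-\epsilon)d+(1-d/K)(\beta+\tau\gamma_r)\ .
$$

As $K\to\infty$ and then $\epsilon\to0$, the right-hand side tends to $\gamma_r(1+\tau)$. □

In particular, the factor $1+\sqrt2$ for $\mathrm P_0$ also covers nonnegative linear-plus-quadratic costs, while no constant factor covers all convex costs. For linear costs $\mathrm P_0$ is exact, but for every exponent $r>1$ its worst-case gap exceeds $2$.

## References

[1] R. Arratia, L. Goldstein and F. Kochman, Size bias for one and all. *Probability Surveys*, 16:1–61, 2019.

[2] M. Bodur, A. Del Pia, S.S. Dey, M. Molinaro and S. Pokutta, Aggregation-based cutting-planes for packing and covering integer programs. *Mathematical Programming*, 171:331–359, 2018.

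[3] P.H. Chan, L.C. Lau, A. Schild, S.C. Wong and H. Zhou, Network design for s-t effective resistance. arXiv:1904.03219.

[4] M. Fischetti, Beyond presolve: recognizing and reformulating location, packing and trim loss models. arXiv:2612.44668.

[5] M. Fischetti, I. Ljubić and M. Sinnl, Redesigning Benders decomposition for large-scale facility location. *Management Science*, 63:2146–2162, 2017.

[6] A. Frangioni and C. Gentile, Perspective cuts for a class of convex 0–1 mixed integer programs. *Mathematical Programming*, 106:225–236, 2006.

[7] M.X. Goemans, Worst-case comparison of valid inequalities for the TSP. *Mathematical Programming*, 69:335–349, 1995.

[8] S. Guha and S. Khuller, Greedy strikes back: improved facility location algorithms. *Journal of Algorithms*, 31:228–248, 1999.

[9] O. Günlük, J. Lee and R. Weismantel, MINLP strengthening for separable convex quadratic transportation-cost UFL. IBM Research Report RC24213, March 2007.

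[10] O. Günlük and J. Linderoth, Perspective reformulations of mixed integer nonlinear programs with indicator variables. *Mathematical Programming*, 124:183–205, 2010.

[11] J. Lee, Volumes of the strong and weak relaxations of the uncapacitated facility-location polytope. arXiv:2609.25981.

[12] J. Lee, D. Skipper and E. Speakman, Gaining or losing perspective. arXiv:2001.01435.

[13] A. Nikolov, M. Singh and U.T. Tantipongpipat, Proportional volume sampling and approximation algorithms for A-optimal design. arXiv:1802.08318.
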